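# Tight Bounds on the Parallel Time of LDA Topic Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the parallel time needed to infer the topics of a document in an LDA topic model. Breuer (2025) approximates a sparse topic assignment objective within $1-1/e-\varepsilon$ in roughly logarithmically many rounds of function evaluations. We show that the same guarantee is attainable in $O(\log n/\log\log n)$ total time on a concurrent-write PRAM with polynomially many processors, and that no algorithm is asymptotically faster. More generally, approximation factor $\rho$ takes time
$$\Theta\Big(1+\frac{\log n}{\log\rho+\log\log n}\Big).$$
The same trade-off holds for MAP assignment under any fixed Dirichlet prior and for maximum-likelihood topic proportions, with $\rho$ measured per word. It also holds for explicit maximum coverage and facility location. The lower bound is unconditional and applies to algorithms that see the entire topic matrix.

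## 1. Introduction

Applications of Latent Dirichlet Allocation (LDA) (Blei et al., 2003) often need to label each word of a corpus with its topic. Finding the most probable labels is NP-hard even when the topics are known (Sontag & Roy, 2011). Breuer (2025) showed that a sparse version of this problem, E-LDA, is monotone submodular. Low-adaptivity algorithms (Balkanski et al., 2019; Breuer et al., 2020) therefore solve it near-optimally in $\tilde O(\log n)$ rounds. Three issues remain.

**Adaptivity is not parallel time.** Adaptivity counts rounds of function evaluations and ignores the computation inside a round. Parallel algorithms for explicit coverage problems and positive linear programs do count this computation, and their time bounds are logarithmic or larger (Luby & Nisan, 1993; Berger et al., 1994; Blelloch et al., 2011).

**Known lower bounds do not apply to topic models.** The bounds of Balkanski & Singer (2018) and Li et al. (2020) hide the objective behind a value oracle, whereas an LDA algorithm can read the topic matrix. The standard PRAM lower bounds concern exact tasks such as parity (Beame & Håstad, 1989). They do not transfer directly, because approximate counting takes constant time.

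**The guarantee does not cover the LDA posterior.** E-LDA replaces the Dirichlet prior by a cardinality constraint, and its ratio applies to a shifted log probability. One would also like to compare an assignment with the MAP assignment under a finite prior.

> *Is logarithmic parallel time the true cost of provably good topic assignments?*

**Our contribution.** We answer this question up to constant factors, at every approximation factor from a constant to a polynomial (Theorem 1).

**Provable guarantees.** In $O(\log n/\log\log n)$ time we obtain a $1-1/e-\varepsilon$ approximation for E-LDA. In the same time we obtain a constant factor per word for MAP assignment, and a factor $1+\varepsilon$ per word for topic proportions. These running times cannot be improved, even if one accepts a polylogarithmic factor and uses quasi-polynomially many processors. Every constant-time algorithm loses a factor $n^{\Omega(1)}$.

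**Technical overview.** The first challenge is to run $\Theta(\log\log n)$ rounds of multiplicative weights (Freund & Schapire, 1997) in constant time. We sample from each round's distribution by rejection from the previous one. Cohen & Roghani (2026) use this recursion in a local algorithm for bipartite matching, and Kapralov et al. (2020) use a related recursion that samples older rounds more heavily. We show that such a simulation reads only $O(\log n)$ bits, so all of its executions can be checked at once. We prepare the samples ahead of time, in the spirit of Ghaffari & Uitto (2019).

The second challenge is that the MAP objective is not concave. We give it a concave surrogate and a one-step rounding. The comparison with the optimum adapts the greedy analysis of minimum entropy set cover (Halperin & Karp, 2005; Cardinal et al., 2008).

The third challenge is the lower bound. We bury the useful topics under layers of decoy topics that together explain few words. Layered padding is familiar from lower bounds for local and sampling algorithms (Kuhn et al., 2016; Kapralov et al., 2020). To handle circuits we use random projections (Håstad, 1986; Rossman et al., 2015), so that each layer removes one level of gates. Our decoys are strongly correlated, so switching lemmas for restrictions with bounded independence (Trevisan & Xue, 2013) do not apply. We prove a switching lemma that needs only pairwise uncorrelated *signed* weights on the decoys. An error-correcting code supplies these weights at a cost of $\mathrm{poly}(\rho\log n)$ per layer, which makes the trade-off tight.

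## 2. LDA inference problems and parallel time

We are given topics $\phi_1,\dots,\phi_K$ and words $w_1,\dots,w_N$. Each word has positive probability under some topic. An assignment $z$ gives word $i$ the topic $z_i$, and $N_\tau$ counts the words assigned to $\tau$. Under a symmetric Dirichlet prior with fixed parameter $\alpha>0$,
$$P(z\mid w)\ \propto\ \prod_\tau \alpha(\alpha+1)\cdots(\alpha+N_\tau-1)\ \prod_i\phi_{z_i}[w_i].$$
The factor $\alpha+j-1$ lies between $j\min(\alpha,1)$ and $j\max(\alpha,1)$, and $(m/e)^m\le m!\le m^m$. Hence
$$\log P(z\mid w)=\text{const}+H(z)+O_\alpha(N),\qquad H(z)=\sum_i\log\big(N_{z_i}\,\phi_{z_i}[w_i]\big).\tag{1}$$

We study $\rho$-approximations for three problems.

- **Links (E-LDA).** Given a corpus, a budget $k$ and a placeholder probability $p_0>0$, choose a set $E$ of at most $k$ topic-to-document links with $\dot f(E)\ge \mathrm{OPT}/\rho$. Here $E_d$ is the set of topics linked to document $d$, and
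$$\dot f(E)=\sum_d\sum_i\max\Big\{0,\ \max_{\tau\in E_d}\log\big(\phi_\tau[w_{d,i}]/p_0\big)\Big\}.$$
- **MAP.** Find $z$ with $P(z\mid w)\ge\rho^{-N}\max_{z'}P(z'\mid w)$.
- **Proportions.** Find $\theta\ge0$ with $\sum_\tau\theta_\tau\le1$ whose likelihood $\prod_i\sum_\tau\theta_\tau\phi_\tau[w_i]$ is at least $\rho^{-N}$ times the maximum.

**Model of computation.** The input has at most $n$ entries, each a ratio of $O(\log n)$-bit integers. We use a randomized priority CRCW PRAM with $n^{O(1)}$ processors and memory cells and $O(\log n)$-bit words. It may use polynomial-size lookup tables that do not depend on the input. Algorithms must succeed with probability $2/3$. A machine running in time $T\le\log n$ is simulated by an unbounded fan-in AND/OR/NOT circuit with random bits, polynomial size and depth $O(T+1)$ (Stockmeyer & Vishkin, 1984).

Call a number *moderate* if it is $0$ or lies in $[n^{-O(1)},n^{O(1)}]$. The following operations take constant time.

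1. Find the OR, the maximum or the first nonzero entry of a polynomially long list.
2. Evaluate a fixed decision tree of depth $O(\log n)$, by checking all its paths at once.
3. Sum polynomially many moderate numbers to relative error $1/\log n$. Write them in unary and apply the constant-depth approximate counting of Ajtai & Ben-Or (1984).
4. Sample an index in proportion to moderate weights, by taking the first success among polynomially many rejection trials.

We suppress rounding and sampling errors of order $n^{-c}$, where $c$ is as large as we wish. We also suppress the relative error $O(1/\log n)$ from normalizing the vectors of Section 5, which changes our ratios by a factor $1+o(1)$. Throughout, $n$ is large.

## 3. The parallel time of topic assignment

**Theorem 1.** *Fix $\alpha,\varepsilon>0$. Let $\rho_0=\frac{e}{e-1}+\varepsilon$ for Links, $\rho_0=1+\varepsilon$ for Proportions, and let $\rho_0$ be a sufficiently large constant depending on $\alpha$ for MAP. For each of the three problems and all $\rho_0\le\rho\le n$, the least time in which a $\rho$-approximation can be found is*
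$$\Theta\Big(1+\frac{\log n}{\log\rho+\log\log n}\Big).$$
*The lower bound also holds for the depth of non-uniform circuits of size $\exp((\rho\log n)^{O(1)})$.*

Our algorithm for Links handles any facility location objective $\sum_i\max_{j\in E}g_{ij}$ with moderate values, and our hard instances are unweighted coverage instances. The theorem therefore also gives the parallel time of those two problems under a cardinality constraint.

Sections 4 and 5 develop the upper bound, and Section 6 develops the lower bound.

## 4. Many multiplicative updates in constant time

A *multiplicative process* has polynomially many nodes $v$ with weights $x_v>0$. Each node has three *loads*
$$L_{v,a}(x)=\sum_u c_{v,a,u}\,x_u,\qquad a=1,2,3.$$
The coefficients of each load are moderate and not all zero. Each node also has a *rule* $F_v:\mathbb R^3\to[1/2,2]$, taken from a fixed finite list of Lipschitz functions. A *$\gamma$-orbit* is a sequence $x^0,\dots,x^T$ with
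$$\Big|\frac{x_v^{r+1}}{x_v^r}-F_v\big(\log L_{v,1}(x^r),\log L_{v,2}(x^r),\log L_{v,3}(x^r)\big)\Big|\le\gamma\quad\text{for all }v,r.$$

**Theorem 2.** *For fixed $\gamma>0$, moderate $x^0$ and $T=O(\log n)$, a $\gamma$-orbit can be computed with high probability in time $O(\log n/\log\log n)$.*

The algorithm works in blocks of $\Theta(\log\log n)$ rounds. Let $x$ be the state at the start of a block, and let $C$ be a large constant power of two. We store a multiple $\lambda_{v,a}$ of $1/C$ within $1/C$ of each $\log L_{v,a}(x)$. Two routines then simulate round $r$ of the block, using fresh randomness in every call.

> **Draw**$(v,a,r)$: *sample a node in proportion to its share of a load.*
> 1. If $r=0$, return $u$ with probability $c_{v,a,u}x_u/L_{v,a}(x)$.
> 2. Otherwise set $u\leftarrow\text{Draw}(v,a,r-1)$ and accept it with probability $\text{Step}(u,r-1)/2$. Repeat until a node is accepted, and return it.

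> **Step**$(v,r)$: *estimate the multiplier of $v$.*
> 1. For each $a$ and each $0\le j<r$, let $b_{a,j}$ be the average of $C(r-j)^4$ independent copies of $\text{Step}(\text{Draw}(v,a,j),j)$.
> 2. Return $F_v$ at the point $\big(\lambda_{v,a}+\sum_{j<r}\log b_{a,j}\big)_{a=1,2,3}$, rounded to a nearest multiple of $1/C$.

We defer the analysis to App. A.

## 5. Near-optimal solutions in sub-logarithmic parallel time

All three problems fit one template. A *score system* consists of a moderate number $\nu>0$, a function $h$, and a polynomial-size matrix $A$ with moderate entries and no zero row or column. We call the rows *items* and the columns *options*. The function is either $h(y)=1/y$ or $h(y)=(1+y/b)^{-b-1}$ for a fixed integer $b\ge1$. For $x>0$ and $y=Ax$, define
$$\sigma_j(x)=\nu\sum_iA_{ij}h(y_i),\qquad \Gamma(x)=\sum_jx_j\sigma_j(x)=\nu\sum_iy_ih(y_i).$$
The *score* $\sigma_j$ is the marginal value of option $j$.

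**Lemma 3 (small steps).** *Fix $M,\varepsilon>0$. In time $O(\log n/\log\log n)$ we can find, with high probability, probability vectors $\theta^0,\dots,\theta^{T-1}$ such that $T=O(\log n)$, $\theta^0$ is uniform, and*
$$\operatorname{avg}_r\min\{\sigma_j(\theta^r),M\}\le\operatorname{avg}_r\Gamma(\theta^r)+\varepsilon\quad\text{for every }j.$$

**Lemma 4 (large steps).** *Let $2\le\beta\le n$. In time $O(1+\log n/\log\beta)$ we can find $x^0\le x^1\le\dots\le x^T$, with $T$ of the same order, such that:*

- *$x^0$ is uniform with $\|x^0\|_1=1/2$;*
- *$\|x^{r+1}\|_1\le\|x^r\|_1+4\beta\,\Gamma(x^r)$ for all $r<T$;*
- *$\sigma_j(x^T)\le1/2$ for every $j$.*

**Lemma 5 (balanced scores).** *Let $h(y)$ be $1/y$ or $(1+y)^{-2}$, and suppose $\Gamma\le\Gamma_0$ everywhere for a constant $\Gamma_0\ge1$. With high probability we can find a probability vector $\theta$ with $\max_j\sigma_j(\theta)\le G$, where*

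- *$G=\Gamma_0+\varepsilon$, in time $O(\log n/\log\log n)$, for any fixed $\varepsilon>0$; or*
- *$G=O((\beta\log n)^2)$, in time $O(1+\log n/\log\beta)$, for any $2\le\beta\le n$.*

*If there are at most $n^2$ options, then every $\theta_j\ge n^{-5}$.*

App. B proves these lemmas, and App. C derives the upper bounds of Theorem 1 from them.

## 6. No algorithm is faster

The lower bound rests on two random sets of topics. One can explain every word, and the other can explain almost none. Shallow circuits cannot tell them apart.

**Theorem 6.** *Let $\ell$ be a large multiple of $8$, let $1\le d\le2^{\ell/100}$, and put $\gamma=2^{-\ell/8}$. There are a vocabulary $\mathcal V$ and a list $\Omega$ of $s$-element subsets of $\mathcal V$, where $s$ divides $|\mathcal V|$ and $|\mathcal V|,|\Omega|\le2^{O(\ell d)}$, and there are random sublists $X^+,X^-\subseteq\Omega$ with the following properties.*

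*(a) With probability at least $0.99$, some mixture of the uniform distributions on members of $X^+$ gives every word probability at least $1/(2|\mathcal V|)$.*

*(b) With probability at least $0.99$, some set of at most $\gamma|\mathcal V|$ words contains all but at most $\gamma s$ words of every member of $X^-$.*

*(c) Every circuit of depth $d$ and size at most $2^{2^{\ell/50}}$ accepts $X^+$ and $X^-$ with probabilities that differ by at most $0.01$.*

Part (c) uses a new switching lemma. We identify subsets of a finite set $\Omega$ with Boolean inputs. A *$p$-random* set contains each element independently with probability $p$. Given an integer $t$, call a random set $D\subseteq\Omega$ a *$\lambda$-decoy* if it has two properties.

- **(D1)** Conditional on some auxiliary variable, the events $e\in D$ are independent, and each has probability at most $t^{-11}$.
- **(D2)** There are real random variables $Y_e$, with $Y_e=0$ whenever $e\notin D$, such that $\mathbb EY_e=1$, $\mathbb EY_e^2\le\lambda$, and $\mathbb EY_eY_{e'}=1$ for $e\ne e'$.

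The $Y_e$ may be negative.

**Theorem 7.** *Let $t$ be large and $|\Omega|\le2^t$. Let $J$ be the union of $t^8(t+1)$ independent copies of a $\lambda$-decoy. Let $S$ be an independent $p$-random set with $p\le1/(\lambda t^4)$. For every DNF $f$ of width at most $t$ there is a decision tree $\mathcal T$ of depth at most $t$, depending on $f$, $J$, $S$ and auxiliary randomness, such that for every fixed $X\subseteq\Omega$,*
$$\Pr\big[\mathcal T(X)\ne f\big(J\cup(S\cap X)\big)\big]\le2^{-t}.$$

We prove Theorem 7 in App. D, Theorem 6 in App. E, and the lower bounds of Theorem 1 in App. F.

## 7. Conclusion

Provably good topic assignments take $\Theta(\log n/\log\log n)$ parallel time, and Theorem 1 gives the price of going faster.

The result is a complexity classification. Our algorithms use a large polynomial number of processors and are not meant for implementation. Our hard instances are worst-case documents that use many topics, so they leave room for faster algorithms when every document uses only a few. We have not optimized the constant $\rho_0$ for MAP. It remains open whether the optimal time can be reached with near-linear work.

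## A. Deferred proof of Theorem 2

**The expected multipliers form an orbit.** Fix a block with starting state $x$. Define deterministic weights by $\tilde x^0=x$ and $\tilde x_v^{r+1}=\tilde x_v^r\cdot\mathbb E\,\text{Step}(v,r)$. By induction on $r$, $\text{Draw}(v,a,r)$ returns $u$ with probability exactly $c_{v,a,u}\tilde x_u^r/L_{v,a}(\tilde x^r)$. Therefore
$$\mathbb E\,b_{a,j}=L_{v,a}(\tilde x^{j+1})/L_{v,a}(\tilde x^j).$$
Step takes values in $[1/2,2]$, where the logarithm is $2$-Lipschitz. Hence
$$\mathbb E\Big|\lambda_{v,a}+\sum_{j<r}\log b_{a,j}-\log L_{v,a}(\tilde x^r)\Big|\le\frac1C+\sum_{j<r}\frac{2}{\sqrt C\,(r-j)^2}\le\frac5{\sqrt C}.$$
The rules are Lipschitz, so $(\tilde x^r)$ is a $\gamma/2$-orbit when $C$ is large.

**The recursion is small.** Let $s_r$ and $d_r$ be the largest expected numbers of calls in a run of Step and of Draw at round $r$. Then $s_0=d_0=1$. Each trial of Draw is accepted with probability at least $1/4$, so Wald's identity gives the first of the bounds
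$$d_r\le1+4(d_{r-1}+s_{r-1}),\qquad s_r\le1+3C\sum_{j<r}(r-j)^4(d_j+s_j).$$
By induction, $s_r,d_r\le\Lambda^r$ for a large constant $\Lambda$.

Let a block have $R=\lfloor\log\log n/(4\log\Lambda)\rfloor$ rounds. Abort any top-level run of Step after $B=\lceil\sqrt{\log n}\rceil$ calls, and return $1$. By Markov's inequality this changes its mean by $O((\log n)^{-1/4})$.

For each $v$ and $r<R$, average $\lceil\log^2n\rceil$ independent runs and clip the result to $[1/2,2]$. By Hoeffding's inequality, with high probability every multiplier is estimated within $O((\log n)^{-1/4})$. We keep $O(\log\log n)$ bits of each estimate, so a product of up to $R$ estimates is a table lookup. The resulting weights are within a factor $1+o(1)$ of $\tilde x^r$, so they form a $\gamma$-orbit. The last of them starts the next block.

**A run takes constant time once its samples are laid out.** A *sample tree* for $v$ has depth $R$ and root label $v$. For each $a$, an internal position with label $u$ has $B$ children, labeled by independent copies of $\text{Draw}(u,a,0)$.

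We execute a run on such a tree, answering each call $\text{Draw}(\cdot,a,0)$ with the next unused child of the relevant position. Every Draw then returns a child of the position where it was called. By induction, $\text{Step}(v,r)$ stays within depth $r$, so the execution has the correct distribution.

The run never needs the names of the nodes. For each call it reads only a rule index, three numbers $\lambda_{u,a}$, and $O(1)$ random bits. This is $O(B\log\log n)=O(\log n)$ bits in total. The run is thus a fixed decision tree over the data stored in the sample tree, and it takes constant time.

**Preparing the trees.** Growing a tree takes $\Theta(R)$ time, which we cannot afford in every block. Group the blocks into epochs of $R$ blocks, and let $x^\circ$ be the state at the start of an epoch. At that moment, grow an enlarged tree for every run in the epoch. In an enlarged tree, each child slot holds $9^{R^2}\lceil\log^2n\rceil$ candidates drawn according to $x^\circ$, each with its own subtree. These trees have size $\exp(O((\log\log n)^3))$, and growing all of them takes $O(R)$ time.

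When a block starts in state $x$, we have $3^{-R^2}\le x_u/x_u^\circ\le3^{R^2}$. Accept each candidate $u$ in that block's trees independently with probability $3^{-R^2}x_u/x^\circ_u$, and keep the first accepted candidate in each slot. With high probability every slot is filled. The kept labels have the law required by $x$, because these trees are independent of the earlier blocks given $x^\circ$.

Each position now checks whether it and all its ancestors were kept. If so, it copies its data to the address given by its sequence of slots. This produces the sample trees in constant time.

An epoch thus simulates $R^2$ rounds in $O(R)$ time. The total time is $O(R+T/R)=O(\log n/\log\log n)$. ∎

## B. Deferred proofs of Lemmas 3–5

**Proof of Lemma 3.** Let $\eta\le1/M$ be a small constant. Implied constants below depend only on $M$ and $h$. We build a process with a weight $x_j$ for each option and a weight $u_i$ for each item. Write $\theta=x/\|x\|_1$ and $y=A\theta$.

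- Item $i$ has loads $u_i$, $(Ax)_i$ and $\|x\|_1$. Its multiplier is $h(y_i)/u_i$, clipped to $[1/2,2]$.
- Option $j$ has three copies of the load $L_j=\nu\sum_iA_{ij}u_i$. Its multiplier is $1+\eta\min\{L_j,M\}$.

Since $\log h(y)$ is Lipschitz in $\log y$, both rules are Lipschitz in the log-loads. Start from $x_j=1$ and $u_i=(1\pm\eta^2)h(y_i)$, and compute an $\eta^2$-orbit by Theorem 2.

In one round each $x_j$ changes by a factor $1+O(\eta)$, and hence so does each $h(y_i)$. If $u_i^r=(1+O(\eta))h(y_i^r)$, the clipping is inactive and
$$u_i^{r+1}=(1\pm2\eta^2)\,h(y_i^r)=(1+O(\eta))\,h(y_i^{r+1}).$$
The constant on the right does not depend on the constant in the hypothesis, so the estimate holds in every round. Consequently
$$x_j^{r+1}/x_j^r=1+\eta\min\{\sigma_j(\theta^r),M\}+O(\eta^2).$$
With $m$ options, this gives
$$\eta\sum_{r<T}\min\{\sigma_j(\theta^r),M\}-O(\eta^2T)\le\log x_j^T\le\log\|x^T\|_1\le\log m+\eta\sum_{r<T}\Gamma(\theta^r)+O(\eta^2T).$$
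Take $T=\lceil\eta^{-2}\log(2m)\rceil$, divide by $\eta T$, and choose $\eta$ small. ∎

**Proof of Lemma 4.** We use threshold updates in the style of Luby & Nisan (1993). In each round, estimate all scores. Multiply $x_j$ by $\beta$ if $\sigma_j\ge1/2$, leave it unchanged if $\sigma_j<1/4$, and do either in between. The added mass is at most $4\beta\sum_jx_j\sigma_j=4\beta\Gamma$.

Scores never increase. Also $yh(y)\le1$ and $A_{ij}x_j\le y_i$, so $\sigma_j\le n^{O(1)}/x_j$. An option whose final score exceeds $1/2$ was multiplied in every round. This is impossible for a suitable $T=O(1+\log n/\log\beta)$. ∎

**Proof of Lemma 5.** Each $\sigma_j$ is convex and nonincreasing, and $\sigma_j(cx)\le c^{-2}\sigma_j(x)$ for $0<c\le1$.

For the first bound, apply Lemma 3 with error $\varepsilon/2$ and let $\theta=\operatorname{avg}_r\theta^r$. Fix $j$. The rounds with $\sigma_j(\theta^r)\le M$ form a fraction $c\ge1-(\Gamma_0+\varepsilon/2)/M$ of all rounds. Their mean score is at most $(\Gamma_0+\varepsilon/2)/c$, and $\theta$ dominates $c$ times their mean vector. Thus $\sigma_j(\theta)\le c^{-3}(\Gamma_0+\varepsilon/2)$, which is at most $\Gamma_0+\varepsilon$ for large $M$.

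For the second bound, normalize the vector $x^T$ of Lemma 4, whose mass is $O(\beta\log n)$. In both cases the bound on $\theta_j$ follows from the uniform start. ∎

## C. Deferred proof of the upper bounds in Theorem 1

If $\rho<\log^{20}n$ we use small steps. Otherwise we use large steps with $\beta=\rho^{1/20}\ge\log n$, and it suffices to reach ratio $O((\beta\log n)^8)$. We always delete zero rows and columns of $A$.

### Proportions

Take $A_{i\tau}=\phi_\tau[w_i]$, $\nu=1/N$ and $h(y)=1/y$, so that $\Gamma=1$. Let $\theta$ come from Lemma 5. For any probability vector $\theta^*$, Jensen's inequality gives
$$\frac1N\sum_i\log\frac{(A\theta^*)_i}{(A\theta)_i}\le\log\sum_\tau\theta^*_\tau\,\sigma_\tau(\theta)\le\log G.$$
So $\theta$ is a $G$-approximation.

### Links

The objective has the form $\sum_i\max_{j\in E}g_{ij}$, where $i$ ranges over the $N$ words of the corpus and $j$ over links. Round the values down to multiples of $u=\varepsilon\max_{ij}g_{ij}/N$. This loses at most $\varepsilon\,\mathrm{OPT}$. For positive integers $l$, say that $j$ *covers* the item $(i,l)$ if $g_{ij}\ge lu$. We now have an unweighted coverage problem of polynomial size.

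Let $O$ be the set of items covered by an optimal solution. We try all values of $|O|$ in parallel. Put $A_{ej}=k$ if $j$ covers $e$ and $A_{ej}=0$ otherwise. Put $\nu=1/|O|$ and $h=\psi'$, where
$$\psi(y)=1-(1+y/b)^{-b}\le1-e^{-y}.$$
Let $\Psi(x)=\nu\sum_e\psi(y_e)$. Concavity gives $yh(y)\le\psi(y)$, so $\Gamma\le\Psi$.

If $\|x\|_1\le1$, then $k$ independent draws from $x/\|x\|_1$ cover at least $\Psi(x)|O|$ items in expectation. They never cover more than $|O|$. We repeat the draws polynomially many times for every computed vector, and select the best set by approximate counting. It therefore suffices to show that some computed vector of mass at most $1$ has large $\Psi$.

*Small steps.* Take $b=\lceil1/\varepsilon\rceil$ and $M=1/\varepsilon$. Then $\psi(1)\ge1-1/e-\varepsilon$. Partition $O$ into at most $k$ parts $O_j$, where $O_j$ is covered by the optimal link $j$. Put $a_j=1/k+\varepsilon|O_j|/|O|$, so that $\sum_ja_j\le1+\varepsilon$. We have
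$$\nu\sum_{e\in O_j}h(y_e)\le a_j\min\{\sigma_j,M\}.$$
Indeed, the left side is at most $\sigma_j/k$, and it is at most $|O_j|/|O|$ because $h\le1$. Summing over $j$ and applying Lemma 3,
$$\operatorname{avg}_r\ \nu\sum_{e\in O}h(y^r_e)\le(1+\varepsilon)\big(\operatorname{avg}_r\Gamma(\theta^r)+\varepsilon\big).$$
By concavity, $\psi(1)\le\psi(y_e)+(1-y_e)h(y_e)$ for $e\in O$, and $0\le\psi(y_e)-y_eh(y_e)$ for the other items. Summing gives $\psi(1)\le\Psi+\nu\sum_{e\in O}h(y_e)-\Gamma$. Averaging over rounds,
$$\psi(1)\le(1+\varepsilon)\operatorname{avg}_r\Psi(\theta^r)+2\varepsilon.$$
Some round therefore has $\Psi\ge1-1/e-O(\varepsilon)$. Rescaling $\varepsilon$ gives the claimed ratio.

*Large steps.* Take $b=1$. We claim that some $x^r$ from Lemma 4 has mass at most $1$ and $\Psi(x^r)\ge1/(8\beta T)$. Suppose not. Since $\Gamma\le\Psi$, induction shows that $\|x^r\|_1\le1/2+r/(2T)\le1$ for all $r$. The final scores give $\nu\sum_{e\in O}h(y^T_e)\le1/2$. Since $h=(1-\psi)^2\ge1-2\psi$, we get $\Psi(x^T)\ge1/4$, a contradiction. The ratio is thus $O(\beta\log n)$.

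### MAP

*The score system.* An option $j=(\tau,m)$ is a topic together with a guess $m$ of its word count. Here $m$ ranges over the powers of two in $[n^{-4},N]$. For a word $i$ and a power of two $s$, define
$$A_{(i,s),(\tau,m)}=\frac Nm\sqrt{\frac{m\,\phi_\tau[w_i]}s}\ \ \text{ if } m\,\phi_\tau[w_i]\ge s,$$
and let the entry be $0$ otherwise. The items are the pairs $(i,s)$ with $s_{\min}\le s\le N$. Here $s_{\min}$ is the largest power of two that is at most $n^{-10}$ times the least positive topic probability. We define $y_{i,s}=\sum_jA_{(i,s),j}x_j$ for all powers of two $s$.

Take $\nu=1/N$ and $h(y)=(1+y)^{-2}$. Then $y_{i,s/2}\ge\sqrt2\,y_{i,s}$ and $yh(y)\le\min(y,1/y)$. Hence $\Gamma\le2/(1-2^{-1/2})<7$.

Let $\theta$ and $G\le n^3$ come from Lemma 5, and evaluate $y$ at $\theta$. Let $v_i$ be the largest power of two with $y_{i,v_i}\ge1$. Since $\theta_j\ge n^{-5}$, an option with $m=1$ shows that $v_i\ge s_{\min}$.

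*Bounding the optimum.* A word with $m\phi_\tau[w_i]\ge2v_i$ contributes at least $1/(4m)$ to the score of $(\tau,m)$, through the item $(i,2v_i)$. Therefore
$$\#\{i:\ 2v_i/\phi_\tau[w_i]\le m\}\le4Gm.\tag2$$
Let $z^*$ maximize $H$. Sort the ratios $2v_i/\phi_\tau[w_i]$ of the words that $z^*$ assigns to $\tau$ as $a_1\le\dots\le a_{N_\tau}$. For the smallest allowed $m$ the right side of (2) is below $1$, so every $a_l$ exceeds that $m$.

Now let $m$ be the least power of two with $m\ge a_l$. If $m\le N$, then (2) gives $l\le8Ga_l$. If $m>N$, then $l\le N<2a_l$. Thus $\prod_la_l\ge N_\tau!/(8G)^{N_\tau}\ge(N_\tau/(8eG))^{N_\tau}$. Taking logarithms and summing over $\tau$,
$$H(z^*)\le\sum_i\log v_i+N\log(16eG).\tag3$$

*Rounding.* For each option $j=(\tau,m)$, draw an independent uniform $U_j\in(0,1]$ and set
$$b_j=m\min\Big\{1,\Big(\frac{N\theta_j}{mU_j}\Big)^2\Big\}.$$
Integrating gives $\mathbb Eb_j\le2N\theta_j$. Word $i$ picks an option $j(i)=(\tau,m)$ that maximizes $b_j\phi_\tau[w_i]$, and we set $z_i=\tau$. Call the maximum $B_i$. This takes constant time.

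Option $j$ reaches value $s$ exactly when $U_j\le A_{(i,s),j}\theta_j$, so $\Pr[B_i<s]\le e^{-y_{i,s}}$. In particular $\Pr[B_i<2^{-l}v_i]\le\exp(-2^{l/2})$ for integers $l\ge0$. Summing over $l$ gives $\mathbb E\log B_i\ge\log v_i-1$.

If $N_j$ words pick option $j$, then $N_{z_i}\ge N_{j(i)}$. Using $\log x\le x$,
$$H(z)\ge\sum_i\log B_i-\sum_i\log\frac{b_{j(i)}}{N_{j(i)}}\ge\sum_i\log B_i-\sum_jb_j.$$
Together with (3), this gives $\mathbb E[H(z^*)-H(z)]\le N(\log G+O(1))$. The difference is nonnegative. By Markov's inequality and (1), $z$ is an $O_\alpha(G^4)$-approximation with probability at least $3/4$. This ratio is constant for small steps and $O_\alpha((\beta\log n)^8)$ for large steps. ∎

## D. Deferred proof of Theorem 7

Write $S=S'\cap S''$, where $S'$ is $pt^3$-random and $S''$ is an independent $t^{-3}$-random set. Then $pt^3\le1/(\lambda t)$. By Cauchy–Schwarz, (D1) and (D2) force $\lambda\ge t^{11}$.

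For a family $\mathcal F$ of sets of size at most $t$, let $\pi(\mathcal F)$ be the probability that $S'$ contains a member of $\mathcal F$. Let $\mathcal F/J=\{T\setminus J:T\in\mathcal F\}$. A term $T$ of a DNF has positive variables $T^+$ and negated variables $T^-$, which we may assume are disjoint. "First" refers to fixed orders on elements, sets and terms.

**Step 1: the union of $t$ independent decoys contains a member of $\mathcal F$ with probability at least $\pi(\mathcal F)/e$.**

This is a signed version of the second moment argument for spread families (see Mossel et al., 2022). Assume $\pi(\mathcal F)>0$. Let $\mu$ be the law of the first member contained in $S'$, given that one exists. For $T=\{e_1<e_2<\cdots\}$ put $Z_T=\prod_iY^{(i)}_{e_i}$, where $Y^{(i)}$ belongs to the $i$-th decoy. Let $Z=\sum_T\mu(T)Z_T$.

By (D2), $\mathbb EZ=1$ and $\mathbb EZ_TZ_{T'}\le\lambda^{|T\cap T'|}$. For each $T$,
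$$\sum_{T'}\mu(T')\lambda^{|T\cap T'|}\le\frac{\mathbb E\,\lambda^{|T\cap S'|}}{\pi(\mathcal F)}\le\frac{(1+1/t)^t}{\pi(\mathcal F)}\le\frac e{\pi(\mathcal F)}.$$
Hence $\Pr[Z\ne0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge\pi(\mathcal F)/e$. If $Z\ne0$, the union contains a member.

**Step 2: the probability that $J$ contains no member of $\mathcal F$ while $\pi(\mathcal F/J)>1/4$ is at most $e^{-t^6/12}$.**

Split the decoys into $t+1$ groups, each with $t^7$ batches of $t$ decoys. Let $J_{-i}$ be the union of all groups except the $i$-th. For each $T\in\mathcal F$, the set $T\cap J$ is covered by at most $t$ groups. So $T\setminus J=T\setminus J_{-i}$ for some $i$, and
$$\pi(\mathcal F/J)\le\sum_i\pi(\mathcal F/J_{-i}).$$
On the event in question, some $i$ therefore has $\pi(\mathcal F/J_{-i})>1/(4t+4)$.

Fix $i$ and condition on such a $J_{-i}$. By Step 1, each batch of group $i$ independently contains a member of $\mathcal F/J_{-i}$ with probability at least $1/(4e(t+1))$. If one does, then $J$ contains a member of $\mathcal F$. The probability in question is thus at most $(t+1)\exp(-t^7/(4e(t+1)))\le e^{-t^6/12}$.

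**Step 3: negated variables.** For a DNF $g$ of width at most $t$, let
$$\mathcal R(g)=\{T^+\setminus J:\ T\text{ a term of }g,\ T^-\cap J=\emptyset\}.$$
Call $J$ *bad for $g$* if $g(J)=0$ and $\pi(\mathcal R(g))>1/4$. We claim that this has probability at most $2^{1-3t^3}$.

Suppose $g(J)=0$, and start with $U=\emptyset$. At step $i$, take the first term $T_i$ with $T_i^+\subseteq J$ and $T_i^-\cap U=\emptyset$. Stop if there is none. Since $g(J)=0$, the set $T_i^-\cap J$ has a first element $e_i$. Add $T_i^+\cup\{e_i\}$ to $U$. Note that $U\subseteq J$, that the $e_i$ are distinct, and that $e_j\notin T_i^+$ for $j\ge i$.

Let $a=3t^3$. We bound the probability of completing $a$ steps by an encoding in the style of Razborov (see Beame, 1994). Encode $J$ by the set $J\setminus\{e_1,\dots,e_a\}$ and the position of each $e_i$ in $T_i^-$. This is injective. Indeed, once the earlier steps are decoded, $T_i$ is the first term with $T^-\cap U=\emptyset$ and $T^+\subseteq J\setminus\{e_i,\dots,e_a\}$.

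Given the auxiliary variables in (D1), the elements lie in $J$ independently, each with probability at most $2/t^2$. Deleting an element from $J$ thus multiplies its probability by at least $2t$. So the process completes $a$ steps with probability at most $t^a(2t)^{-a}=2^{-a}$.

Otherwise it stops with $|U|\le at$. Then $J$ contains no member of $\mathcal F_U=\{T^+:T^-\cap U=\emptyset\}$. Also $\mathcal R(g)\subseteq\mathcal F_U/J$, because $U\subseteq J$. There are at most $2^{4t^5}$ choices of $U$. By Step 2, $J$ is bad with probability at most $2^{-a}+2^{4t^5}e^{-t^6/12}\le2^{1-3t^3}$.

**Step 4: the decision tree.** There are at most $2^{2t^3}$ ways to fix at most $t^2$ variables of $f$. So, except with probability $2^{1-t^3}$, $J$ is bad for none of the resulting DNFs.

Let $I=J\cup(S'\cap S''\cap X)$. The following procedure knows $J$ and $S'$ and queries $I$. At each stage, let $g$ be $f$ restricted by the answers so far.

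- If $g(J)=1$, take the first term $T$ of $g$ satisfied by $J$. If $T^-\cap S'=\emptyset$, output $1$. Otherwise query the elements of $T^-\cap S'$.
- If $g(J)=0$, query the elements of the first member of $\mathcal R(g)$ contained in $S'$. If there is no such member, output $0$.

The outputs equal $f(I)$, because $J\subseteq I\subseteq J\cup S'$. A stage that does not halt queries between $1$ and $t$ new elements, all in $S'\setminus J$.

Fix $S''$ and a $J$ that is bad for none of the restricted DNFs. Condition on a history of fewer than $t$ querying stages. This history says that the queried elements lie in $S'$, and it imposes a decreasing event on the rest of $S'$. The event that the next stage makes a query is increasing and depends only on unqueried elements. Without the conditioning, it has probability at most $t\cdot pt^3\le1/4$ in the first case and $\pi(\mathcal R(g))\le1/4$ in the second.

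Harris's inequality says that increasing and decreasing events are nonpositively correlated under a product measure. So the conditional probability is also at most $1/4$. Except with probability $4^{-t}$, the procedure therefore halts within $t^2$ queries.

Finally, a query needs to consult $X$ only if its element lies in $S''$. Given $J$ and $S'$, each new query does so with conditional probability $t^{-3}$. Hence $t$ of the first $t^2$ queries consult $X$ with probability at most $(t^2)^t\,t^{-3t}=t^{-t}$.

Let $\mathcal T$ be the procedure cut off after $t$ queries to $X$. It errs with probability at most $2^{1-t^3}+4^{-t}+t^{-t}\le2^{-t}$. ∎

## E. Deferred proof of Theorem 6

Set $t=\lfloor2^{\ell/40}\rfloor$, $p=2^{-150\ell}$ and $Q=2^{151}$.

**The code.** Fix a linear code $\mathcal C\subseteq\mathbb F_Q^{8\ell}$ of dimension $2\ell$ with two properties. Distinct codewords agree in at most $4\ell$ positions, and the projection onto any $\ell$ positions is surjective. Such a code exists, since a random generator matrix fails with probability at most
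$$2^{8\ell}Q^{2\ell}Q^{-4\ell}+2^{8\ell}Q^{\ell}Q^{-2\ell}<1.$$

**Topics and words.** For each level $i=0,\dots,d+1$ we define three kinds of objects.

- A *letter* is a pair $(a,x)$, with a position $a\in\{1,\dots,8\ell\}$ and $x\in\mathbb F_Q^i$.
- A *word* is a set of $\ell$ letters with distinct positions.
- A *topic* is a tuple $e=(c_1,\dots,c_i)\in\Omega_i:=\mathcal C^i$. Its $8\ell$ letters are $(a,(c_1[a],\dots,c_i[a]))$. It contains the $s=\binom{8\ell}{\ell}$ words formed from these letters.

Distinct topics at the same level share at most $4\ell$ letters. Dropping the last coordinate maps each letter, word and topic to its *parent*. Every word has $Q^\ell$ children. If a topic contains the parent of a word $\omega$, then exactly $Q^\ell$ of its children contain $\omega$.

Let $\Omega$ and $\mathcal V$ be the topics and words at level $d+1$. Then $|\mathcal V|=sQ^{\ell(d+1)}$ and $|\Omega|=Q^{2\ell(d+1)}\le2^t$.

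**The decoys.** At a level $i\ge1$, let $W$ be a $2^{-8}$-random set of letters. Call a topic *spoiled* if at least $4\ell$ of its letters lie in $W$. Let $B$ be an independent $t^{-11}$-random set of topics, and let $D$ be the set of spoiled topics in $B$. Then (D1) holds, with auxiliary variable $W$.

For (D2), put $\xi_v=2^8\cdot\mathbf 1[v\in W]$, so that $\mathbb E\xi_v=1$. Identify a topic $e$ with its set of letters, and define
$$y_e=\sum_{I\subseteq e,\ |I|\le4\ell}\ \prod_{v\in I}(1-\xi_v)\prod_{v\in e\setminus I}\xi_v.$$
Every summand vanishes unless $e$ is spoiled. Also $|y_e|\le(2^9)^{8\ell}$.

The same sum over all $I\subseteq e$ equals $1$, so $1-y_e$ is the sum over $|I|>4\ell$. For $e'\ne e$, each such $I$ contains a letter $v\notin e'$. The factor $1-\xi_v$ has mean zero, and it is independent of the other factors and of $y_{e'}$. Therefore $\mathbb Ey_e=1$ and $\mathbb E[(1-y_e)y_{e'}]=0$.

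It follows that $Y_e=t^{11}\,\mathbf 1[e\in B]\,y_e$ satisfies (D2) with $\lambda=2^{145\ell}$. Moreover $p\le1/(\lambda t^4)$.

**The two distributions.** Independently at each level $i\ge1$, let $J_i$ be the union of $t^8(t+1)$ independent decoys, and let $S_i\subseteq\Omega_i$ be $p$-random. Define
$$X_i=J_i\cup\{e\in S_i:\text{ the parent of }e\text{ lies in }X_{i-1}\}.$$
Let $X^+$ be the set $X_{d+1}$ obtained when $X_0$ contains the single topic of level $0$. Let $X^-$ be the set obtained when $X_0=\emptyset$.

**Proof of (a).** Consider a word $\omega$ at level $i$ and a topic that contains its parent. The number of that topic's children that contain $\omega$ and lie in $S_i$ is binomial with mean $pQ^\ell=2^\ell$. By Chernoff's bound it lies in $(1\pm2^{-\ell/4})2^\ell$, except with probability $2\exp(-2^{\ell/2}/3)$. There are $2^{O(\ell d)}$ such pairs, so with probability at least $0.99$ this holds for all of them.

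Let $\mathcal G\subseteq X^+$ consist of the topics whose ancestor at each level $i\ge1$, including the topic itself, lies in $S_i$. By induction on the level, every word of $\mathcal V$ lies in $\big((1\pm2^{-\ell/4})2^\ell\big)^{d+1}$ members of $\mathcal G$. These counts are within a factor $2$ of each other. The uniform mixture over $\mathcal G$ therefore satisfies (a).

**Proof of (b).** Call a word *marked* by a set $W$ if at least $\ell/4$ of its letters lie in $W$. A fixed word is marked with probability at most $2^\ell(2^{-8})^{\ell/4}=2^{-\ell}$. By Hoeffding's inequality for sampling without replacement, at most a fraction $e^{-\ell/8}\le\gamma$ of the words of a topic spoiled by $W$ are unmarked.

Let $\mathcal B$ be the set of words of $\mathcal V$ that are marked, or have an ancestor marked, by one of the sets $W$. There are at most $t^{10}\le2^{\ell/4}$ such sets in all. So $\mathbb E|\mathcal B|\le2^{-3\ell/4}|\mathcal V|$, and $|\mathcal B|\le\gamma|\mathcal V|$ with probability at least $0.99$.

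Every topic of $X^-$ equals or descends from a topic in some $J_i$. Its words correspond bijectively to the words of that spoiled topic. Hence at most $\gamma s$ of its words lie outside $\mathcal B$.

**Proof of (c).** Fix any random bits of the circuit. It has at most $2^{t/2}$ gates. We show by induction on $j\le d$ that the gates of height at most $j$ can be replaced by decision trees of depth $t$ that read $X_{d+1-j}$. These trees depend only on the randomness of the levels above $d+1-j$. The claim is trivial for $j=0$.

A gate of height $j+1$ is an OR or an AND of such trees and their negations. So it, or its negation, is a DNF of width $t$ in $X_i$, where $i=d+1-j$. This DNF, the pair $(J_i,S_i)$ and the set $X_{i-1}$ are independent. Apply Theorem 7 with $X$ equal to the set of children of $X_{i-1}$. It gives a tree of depth $t$ on $X_{i-1}$ that errs with probability at most $2^{-t}$. The trees of lower gates carry over, because each bit of $X_i$ is a constant or a bit of $X_{i-1}$.

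We end with a single tree on $X_1$, the same for both choices of $X_0$. In either case it agrees with the circuit except with probability $2^{-t/2}$. Its input is $J_1\cup S_1$ in one case and $J_1$ in the other. Its path on $J_1$ meets $S_1$ with probability at most $tp$. The acceptance probabilities thus differ by at most $2^{1-t/2}+tp\le0.01$. ∎

## F. Deferred proof of the lower bounds in Theorem 1

Let $\ell=8\lceil C(\log\rho+\log\log n)\rceil$ for a large constant $C$. Let $d=\lfloor\log n/(C'\ell)\rfloor$, where the constant $C'$ ensures that the instance below has size at most $n$. If $d<1$ there is nothing to prove. For large $C$ we have $d\le2^{\ell/100}$, and $2^{2^{\ell/50}}$ exceeds the circuit size allowed in Theorem 1.

**The instance.** Given $X\subseteq\Omega$, form one document that contains each word of $\mathcal V$ once, so $N=|\mathcal V|$. Create a topic for each $e\in\Omega$. If $e\in X$, the topic is uniform on the $s$ words of $e$. Otherwise it gives probability $\gamma/N$ to each word of $\mathcal V$, and the rest to an extra word that does not occur in the document. Each input entry depends on at most one bit of $X$. Put $k=N/s$.

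For each problem we give a constant-depth, polynomial-size test of the algorithm's output. The test accepts every $\rho$-approximation when $X$ has property (a) of Theorem 6. It rejects every feasible output when $X$ has property (b).

Running the algorithm and then the test accepts $X^+$ with probability at least $0.66$, and $X^-$ with probability at most $0.35$. By Theorem 6(c), the combined circuit has depth greater than $d$. This is the claimed bound.

**Links.** Use budget $k$ and $p_0=1/(2s)$. Then $\dot f$ is $\log 2$ times the number of words covered by chosen members of $X$.

Under (a), a topic drawn from the mixture covers any given word with probability at least $1/(2k)$. So some $k$ topics cover at least $(1-e^{-1/2})N>N/3$ words, and a $\rho$-approximation covers at least $N/(3\rho)$. Under (b), any $k$ topics cover at most $\gamma N+k\gamma s=2\gamma N$ words. Approximate counting separates the two cases.

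**Proportions.** Put $r_i=N\sum_\tau\theta_\tau\phi_\tau[w_i]$. The mean of the $r_i$ is at most $1$. Under (a), a $\rho$-approximation satisfies
$$\frac1N\sum_i\log r_i\ge-c\tag4$$
with $c=\log(2\rho)$. The nonnegative quantities $r_i-1-\log r_i$ then have mean at most $c$. So at least half of the words have $r_i\ge e^{-2c-1}$.

Under (b), the document's words outside the exceptional set have total probability at most $\gamma$. So at most a fraction $\gamma+\gamma e^{2c+2}\le1/10$ of the words have $r_i\ge e^{-2c-2}$. Two rounds of approximate summation separate the two cases.

**MAP.** Under (a), $K'=4k\lceil\log N\rceil$ draws from the mixture cover every word with positive probability. Assign each word to a drawn topic that covers it. By convexity of $x\log x$,
$$\max_zH(z)\ge N\log\frac{N}{K's}=-N\log(4\lceil\log N\rceil).$$
Given the output $z$, let $\theta_\tau=N_\tau/N$, which we can approximate in constant depth. Then $r_i\ge N_{z_i}\phi_{z_i}[w_i]$. By (1), a $\rho$-approximation satisfies (4) with $c=\log\rho+\log\log n+O_\alpha(1)$. For large $C$ we still have $\gamma+\gamma e^{2c+2}\le1/10$, so the test for Proportions applies. ∎
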